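\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Distributed Augmented Lagrangian Optimization\\ of Sparse Convex Programs\\ with a Size-Independent Word Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that sparse convex programs can be solved in fixed-point arithmetic with a word length that depends neither on the problem size nor on the Lagrange multipliers. We consider feasible, normalized problems with a block-separable Lipschitz objective, box constraints and linear equality constraints. There are $N$ variables and constraints in total, and all degrees and block sizes are at most $\Delta$. We give a randomized distributed Augmented Lagrangian Method (ALM) whose nodes use words of $O(\log(\Delta/\eps))$ bits and listen to one common, data-independent timer. After $O(\eps^{-1}\log(N/\eps))$ communication rounds, with high probability, every constraint holds within $\eps$ and the objective exceeds its optimal value by at most $\eps N$. The method lets the exponents of the multipliers overflow. For fixed $\Delta\ge4$, small $\eps$ and $N\ge\eps^{-2}$, both the word length and the number of rounds are optimal up to constant factors, the latter even among algorithms with unlimited memory and bandwidth. Without the timer and without randomness, the same accuracy and word length are attained in $O(\Delta N/\eps^2)$ rounds. An application to network utility maximization is included.
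\end{abstract}

\section{Introduction}
\label{sec:intro}
The word length of a fixed-point processor is chosen before the processor is deployed. It has to provide enough range to exclude overflow and enough resolution to reach the required accuracy. When many such processors cooperate on an optimization problem, both requirements appear to grow with the network, because multipliers become larger and more round-off errors interact. This raises the question of whether one processor design can serve networks of every size, and how much speed must be given up for it. We study this question for problems of the form
\begin{equation}
\label{pb}
\min\; f(x)=\sum_{B}f_B(x_B)\quad\text{s.t.}\quad Ax=b,\quad x\in\X=[-1,1]^n,
\end{equation}
where the blocks $B$ partition the variables, the functions $f_B$ are convex and possibly nonsmooth, and $A\in\mathbb{R}^{p\times n}$ is sparse. We write $N=n+p$.

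Word lengths for quadratic programs are certified in \cite{jerez,patrinos}. Zhang and Zavlanos \cite{zz} treat general convex objectives with an ALM that projects the multipliers onto a box. Their error floor involves the diameter of this box and the Euclidean norm of the round-off errors. They leave two issues open. The box requires a uniform bound on the optimal multipliers, which is not provided for general problems. Also, their method is applied to the local subproblems of a network utility maximization problem, while a fixed-point distributed ALM for the whole network is left for future work.

Two other lines of work are close to ours. Sherman's area convexity \cite{sherman}, refined in \cite{jst,jt}, solves box-constrained $\ell_\infty$ regression with $O(\eps^{-1}\log p)$ matrix-vector products. Distributed algorithms with $O(\eps^{-1}\log N)$ rounds are known for packing and covering programs \cite{kmw} and for network design programs with bounded distances \cite{dn}, using messages of unbounded size. None of these results bounds the memory of a node independently of $N$. In the other line, Hendrickx, Olshevsky and Tsitsiklis \cite{hot} impose exactly such a bound, and study averages and other functions of the frequencies of the inputs.

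Our main result, Theorem~\ref{thm:main}, obtains size-independent memory and the optimal number of rounds at the same time. For feasible, normalized problems with Lipschitz objectives and degrees at most $\Delta$, words of $O(\log(\Delta/\eps))$ bits and $O(\eps^{-1}\log(N/\eps))$ rounds suffice to satisfy \emph{every} constraint within $\eps$, with objective value at most $f^\star+\eps N$. No multiplier bound, rank condition, Slater point or strong convexity is needed. The method is randomized and uses one timer for the whole network, which plays the role of the outer iteration counter. The timer is the only component whose memory grows with $N$, as $\log\log N$. A deterministic variant without a timer takes $O(\Delta N/\eps^2)$ rounds.

There are two obstacles. First, the multipliers can be polynomially large in $N$ (Proposition~\ref{prop:mult}), so even their exponents do not fit in a word. We keep the exponents of neighboring constraints within a bounded distance of each other and let them wrap around. Modular storage of numbers with bounded differences is used in Viterbi decoders \cite{hekstra} and in decentralized learning \cite{moniqua}. Here the bound has to be enforced without harming convergence. Second, the solution is an average over a number of iterations that grows with $N$, so its accumulators do not fit either. We let each variable estimate its average from a bounded number of samples, and repair the rare failures by the relaxation method \cite{agmon,ms}. The repair time is bounded by counting connected sets, as in \cite{beck}. The underlying iteration is a linearized exponential method of multipliers \cite{tb}. Its metric comes from the regularizer of \cite{sherman,jst}, which is also the source of the $1/\eps$ rate.

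Section~\ref{sec:prelim} describes the model and the basic iteration, and Section~\ref{sec:conv} analyzes this iteration in the presence of errors. Section~\ref{sec:fp} removes the two obstacles and proves the main result. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:num} treats network utility maximization, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
Let $\Delta\ge2$ and $\eps\in(0,1/2]$. Without loss of generality, both are powers of two. We say that variable $j$ is in row $i$ if $A_{ij}\ne0$, and that a block is adjacent to a row if one of its variables is in that row.

\begin{assumption}
\label{as:f}
Problem~\eqref{pb} is feasible. Each $f_B$ is convex and satisfies $|f_B(x)-f_B(y)|\le\|x-y\|_1$ on $[-1,1]^B$.
\end{assumption}

\begin{assumption}
\label{as:A}
Each row has between $1$ and $\Delta$ nonzero entries, and $\sum_j|A_{ij}|\le1/2$. Each block has at most $\Delta$ variables and is adjacent to between $1$ and $\Delta$ rows.
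\end{assumption}

The numerical constants only fix the scaling. Let $x^\star$ be an optimal solution, $f^\star=f(x^\star)$ and $r(x)=Ax-b$. Since $r(x)=A(x-x^\star)$, we have $\|r(x)\|_\infty\le1$ on $\X$. We call $x\in\X$ an \emph{$\eps$-solution} if
\begin{equation}
\label{eq:sol}
\|r(x)\|_\infty\le\eps\qquad\text{and}\qquad f(x)\le f^\star+\eps N.
\end{equation}
These are the errors that one may incur by rounding each entry of $x^\star$ to accuracy $\eps$. The bound on $f$ is one-sided. In the other direction, $f(x)\ge f^\star-\eps\|\lambda^\star\|_1$ for any optimal multiplier $\lambda^\star$.

The network has one node for each block and one for each row, with links between adjacent blocks and rows. In a \emph{round}, every node sends a message to each neighbor and then computes locally. We write $i\sim i'$ if rows $i$ and $i'$ are adjacent to a common block. Each row is related to at most $\Delta^2$ rows, itself included.

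\begin{assumption}
\label{as:hw}
(a) Each node stores $O(\Delta^2)$ fixed-point words, and a message has $O(\Delta)$ words. A node can distinguish its links but has no identifier. It knows its part of the sparsity pattern, and its entries of $A$ and $b$ to working precision. Block $B$ can evaluate, to working precision, a subgradient of $f_B$ with entries in $[-1,1]$.

(b) The nodes can draw independent fair bits. They also hear a common timer, which emits control pulses between rounds according to a schedule that depends only on $N$, $\Delta$ and $\eps$.
\end{assumption}

We now define the basic iteration. Set $a_{ij}=0$ if $A_{ij}=0$, and otherwise fix a representable number $a_{ij}$ with $\frac1{4\Delta}\le a_{ij}-|A_{ij}|\le\frac1{2\Delta}$. Then $\sum_ja_{ij}\le1$, and
\[
q_i(x)=\frac12\sum_ja_{ij}x_j^2\in[0,1/2]\qquad(x\in\X).
\]
Let $\eta=1/32$. Row $i$ has an accumulated residual $u_i^k$ and an integer exponent $h_i$, called its \emph{height}. Its multiplier, its penalty parameter and the proximal weights are
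\begin{equation}
\label{eq:mult}
\lambda_i^k=e^{h_i-\eta q_i(x^k)}\sinh u_i^k,\qquad
\sigma_i^k=e^{h_i-\eta q_i(x^k)}\cosh u_i^k,\qquad
s_j^k=\sum_ia_{ij}\sigma_i^k .
\end{equation}
These quantities are never stored unscaled. Put $s_B^k=\sum_{j\in B}s_j^k$. The coupling terms $\sum_i(\lambda_i^kr_i(x)+\frac12\sigma_i^kr_i(x)^2)$ of the augmented Lagrangian have, at $x^k$, the gradient
$g_j^k=\sum_iA_{ij}(\lambda_i^k+\sigma_i^kr_i(x^k))$.
The subproblem of block $B$ is to minimize
\begin{equation}
\label{eq:sub}
P_B^k(x_B)=\chi f_B(x_B)+\sum_{j\in B}\Big[(g_j^k-s_j^{k-1}x_j^k)\,x_j+\frac12s_j^kx_j^2\Big]
\end{equation}
over $[-1,1]^B$, where $\chi\in\{0,1\}$ switches the objective on or off. Algorithm~\ref{alg:epoch} performs $K$ iterations with fixed heights. As in \cite{zz}, both updates are inexact. Their errors are controlled by $\delta\in(0,1/2]$.

\begin{algorithm}[t]
\caption{$\mathrm{Epoch}(h,\chi,K)$}
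\label{alg:epoch}
\begin{algorithmic}[1]
\Require $x^0=0$, $u^0=0$, $s^{-1}=0$
\For{$k=0,\dots,K-1$}
\State Each block finds $x_B^{k+1}\in[-1,1]^B$ with $P_B^k(x_B^{k+1})-\min P_B^k\le\delta^2s_B^k$.
\State Each row sets $u_i^{k+1}=u_i^k+\eta\,(r_i(x^{k+1})+\xi_i^k)$, where $|\xi_i^k|\le\delta$.
\EndFor
\State \Return $\bar x=\frac1K\sum_{k=1}^Kx^k$ and $u^K$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:conv}
In this section the errors in Algorithm~\ref{alg:epoch} are arbitrary within their bounds, and we disregard how the variables are stored.

\subsection{Merit Function}
Let $W_k=\sum_i\sigma_i^k$, so that $\sum_js_j^k\le W_k$. Define
\[
D_i^k=\sum_ja_{ij}(x_j^{k+1}-x_j^k)^2,\qquad
G_k=\sum_i\sigma_i^k\big(r_i(x^{k+1})^2+D_i^k+\delta^2\big),\qquad G_{-1}=0.
\]
Our merit function contains no optimal multiplier. It is
\[
\phi_k=E_k+\frac3{32}G_{k-1},\qquad\text{where}\quad
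E_k=\frac{W_k}{\eta}+\sum_js_j^{k-1}x_j^k(x_j^k-x_j^\star).
\]

\begin{lemma}
\label{lem:step}
Under Assumptions~\ref{as:f} and~\ref{as:A}, the iterates satisfy $\sigma_i^k\le2\sigma_i^{k+1}$, $\phi_k\ge31W_k$ and
\begin{equation}
\label{eq:step}
\chi\,(f(x^{k+1})-f^\star)\le\phi_k-\phi_{k+1}+5\delta W_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $d=x^{k+1}-x^k$, $r_i=r_i(x^k)$, $r_i^+=r_i(x^{k+1})$ and $c_i=q_i(x^{k+1})-q_i(x^k)$. We have $|c_i|\le1/2$, and the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
|c_i|\le\sum_ja_{ij}|d_j|\le\sqrt{D_i^k},\qquad (r_i^+-r_i)^2\le\frac12D_i^k .
\end{equation}

We begin with the multiplier update. Let $\theta_i^\pm=\eta(\pm(r_i^++\xi_i^k)-c_i)$. By \eqref{eq:mult},
\[
\sigma_i^{k+1}=\frac{\sigma_i^k+\lambda_i^k}2\,e^{\theta_i^+}+\frac{\sigma_i^k-\lambda_i^k}2\,e^{\theta_i^-},
\]
and both coefficients are positive. Moreover, $|\theta_i^\pm|\le1/16$ and $(\theta_i^\pm)^2\le3\eta^2((r_i^+)^2+D_i^k+\delta^2)$. In particular $\sigma_i^k\le2\sigma_i^{k+1}$. Since $x_j(x_j-x_j^\star)\ge-1/4$, it follows that $\phi_k\ge32W_k-W_{k-1}/4\ge31W_k$ for $k\ge1$, while $\phi_0=32W_0$. Using $e^\theta\le1+\theta+\theta^2$ and $|e^\theta-1|\le2|\theta|$, we obtain
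\begin{align}
\frac{W_{k+1}-W_k}{\eta}&\le\sum_i\lambda_i^kr_i^+-\sum_js_j^k\Big(x_j^kd_j+\frac{d_j^2}2\Big)+3\eta G_k+\delta W_k,\label{eq:W}\\
\sum_i\frac{(\sigma_i^{k+1}-\sigma_i^k)^2}{\sigma_i^{k+1}}&\le24\eta^2G_k.\label{eq:dsigma}
\end{align}

Next, we consider the primal update. The value of $P_B^k$ at $x_B^{k+1}+\delta(x_B^\star-x_B^{k+1})$ is at least $P_B^k(x_B^{k+1})-\delta^2s_B^k$. We bound $f_B$ at this point by convexity and expand the quadratic part of \eqref{eq:sub}, whose second-order term is at most $2\delta^2s_B^k$. Dividing by $\delta$, summing over the blocks and using $A(x^{k+1}-x^\star)=r^+$, we get
\begin{equation}
\label{eq:vi}
\chi(f(x^{k+1})-f^\star)+\sum_j(s_j^kx_j^{k+1}-s_j^{k-1}x_j^k)(x_j^{k+1}-x_j^\star)
\le-\sum_i(\lambda_i^k+\sigma_i^kr_i)r_i^++3\delta W_k .
\end{equation}
The increment of the second term of $E_k$ equals the sum over $j$ in \eqref{eq:vi} plus $\sum_js_j^{k-1}x_j^kd_j$. Adding \eqref{eq:W} and \eqref{eq:vi} therefore yields
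\begin{equation}
\label{eq:E}
\chi(f(x^{k+1})-f^\star)+E_{k+1}-E_k\le-\sum_i\sigma_i^k\Big(r_ir_i^++\frac{D_i^k}2\Big)+C_k+3\eta G_k+4\delta W_k,
\end{equation}
where $C_k=\sum_j(s_j^{k-1}-s_j^k)x_j^kd_j$.

By \eqref{eq:cs}, $r_ir_i^+\ge\frac12(r_i^+)^2-\frac14D_i^k$. Hence the first term on the right of \eqref{eq:E} is at most $-\frac14G_k+\frac14\delta^2W_k$. We have $C_0=0$ because $x^0=0$. For $k\ge1$, \eqref{eq:cs}, Young's inequality and \eqref{eq:dsigma} give
\[
C_k\le\sum_i|\sigma_i^k-\sigma_i^{k-1}|\sqrt{D_i^k}
\le\frac{G_k}{16}+4\sum_i\frac{(\sigma_i^k-\sigma_i^{k-1})^2}{\sigma_i^k}
\le\frac{G_k}{16}+96\eta^2G_{k-1}.
\]
Since $3\eta=96\eta^2=3/32$, the right side of \eqref{eq:E} is at most $\frac3{32}(G_{k-1}-G_k)+5\delta W_k$. This is \eqref{eq:step}.
\end{proof}

\subsection{Primal Infeasibility and Suboptimality}
Summing \eqref{eq:step} bounds an exponential moment of the residuals. This is what gives us control of individual constraints.

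\begin{theorem}
\label{thm:epoch}
Under Assumptions~\ref{as:f} and~\ref{as:A}, and for $\delta\le1/(10K^2)$, the output of Algorithm~\ref{alg:epoch} has the following properties.

(a) Feasibility: $|r_i(\bar x)|\le32|u_i^K|/K+\delta$ for every row $i$, and
\begin{equation}
\label{eq:moment}
\sum_ie^{h_i+|u_i^K|}\le3\sum_ie^{h_i}+\chi nK .
\end{equation}

(b) Optimality: if $\chi=1$ and $h=0$, then $f(\bar x)-f^\star\le33N/K$.
\end{theorem}

\begin{proof}
The first claim follows from $u^K=\eta Kr(\bar x)+\eta\sum_k\xi^k$. Let $\bar W=\max_{0\le\ell\le K}W_\ell$. For $\ell\le K$, Lemma~\ref{lem:step} gives
\begin{equation}
\label{eq:sum}
31W_\ell+\chi\sum_{k=1}^{\ell}(f(x^k)-f^\star)\le32W_0+\frac{\bar W}{2K}.
\end{equation}
As $f(x^k)-f^\star\ge-2n$, we obtain $30\bar W\le32W_0+2\chi nK$. Now \eqref{eq:moment} follows from $W_0=\sum_ie^{h_i}$ and $e^{h_i+|u_i^K|}\le2e^{1/64}\sigma_i^K$. In case (b), $W_0=p$ and so $\bar W\le2NK$. The right side of \eqref{eq:sum} is then at most $33N$, and the claim follows by convexity with $\ell=K$.
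\end{proof}

\subsection{Restarts with Increasing Heights}
An epoch of length $O(1/\eps)$ may leave some constraints badly violated. We raise their heights and restart, following the multiplicative weights principle \cite{ahk}. We also raise every height that falls far behind a neighbor. Let
\[
K_2=2^{12}/\eps,\qquad M=K_2+\Delta,
\]
and let $S$ be the smallest of $1,2,4,\dots$ with $S\ge\ln N$. Starting from $h^1=0$, compute for $t=1,\dots,S$
\begin{equation}
\label{eq:height}
(z^t,v^t)=\mathrm{Epoch}(h^t,0,K_2),\qquad
h_i^{t+1}=\max\Big\{h_i^t+\lceil|v_i^t|\rceil,\ \max_{i'\sim i}h_{i'}^t-M\Big\}.
\end{equation}

\begin{lemma}
\label{lem:restart}
Under Assumptions~\ref{as:f} and~\ref{as:A}, and for $\delta\le1/(10K_2^2)$, we have $|h_i^t-h_{i'}^t|\le2M$ for all $t$ and all $i\sim i'$. Moreover, $\hat z=\frac1S\sum_{t=1}^Sz^t$ satisfies $\|r(\hat z)\|_\infty\le\eps/16$.
\end{lemma}

\begin{proof}
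Since $|v_i^t|\le K_2/16$, we have $\lceil|v_i^t|\rceil\le M$. If the first claim holds at time $t$, then both entries of the maximum in \eqref{eq:height} are at most $h_i^t+M$. Also $h_{i'}^{t+1}\ge h_i^t-M$ for $i'\sim i$. Hence $h_i^{t+1}-h_{i'}^{t+1}\le2M$, and the first claim follows by symmetry and induction.

Bounding the maximum of exponentials by their sum and using \eqref{eq:moment} with $\chi=0$, we get
\[
\sum_ie^{h_i^{t+1}}\le(3e+\Delta^2e^{-M})\sum_ie^{h_i^t}\le e^3\sum_ie^{h_i^t}.
\]
Therefore $\sum_t|v_i^t|\le h_i^{S+1}\le\ln p+3S\le4S$ for every $i$. By Theorem~\ref{thm:epoch}(a), $|r_i(\hat z)|\le128/K_2+\delta\le\eps/16$.
\end{proof}

\section{Fixed-point Implementation}
\label{sec:fp}
Assumptions~\ref{as:f}, \ref{as:A} and~\ref{as:hw}(a) are in force throughout this section. Two quantities in Lemma~\ref{lem:restart} grow with $N$, namely the heights and the sums $\sum_tz_j^t$. We deal with them in turn and then bring back the objective.

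\subsection{Wrap-around Arithmetic}
When $\chi=0$, adding a constant to the heights of all rows adjacent to $B$ multiplies $P_B^k$ and $s_B^k$ by the same factor. A block therefore needs only differences of heights.

\begin{lemma}
\label{lem:word}
Let $K$ be a power of two and $M\ge1$ an integer. Suppose that either (i) $\chi=1$ and $h=0$, or (ii) $\chi=0$, $|h_i-h_{i'}|\le2M$ for all $i\sim i'$, and each row stores its height only modulo a power of two $Q\in(4M,8M]$. Then Algorithm~\ref{alg:epoch} can be executed deterministically in $O(K)$ rounds with words of $O(\log(\Delta KM/\delta))$ bits. In case (ii), the height update in \eqref{eq:height} can be performed modulo $Q$ in two more rounds.
\end{lemma}

\begin{proof}
Here ``polynomial'' means polynomial in $\Delta KM/\delta$. It suffices to show that all stored numbers are polynomially bounded and are needed only to inverse polynomial absolute accuracy. This is clear for the rows, which compute $r_i$, $q_i$ and $u_i$ and send them to their blocks, along with the residue of $h_i$.

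Any two rows adjacent to a block $B$ are related by $\sim$. Their height difference is thus the unique integer in $[-2M,2M]$ with the observed residue. Let $\mu=\max_i(h_i+|u_i^k|)$, the maximum being over these rows. The block can form each $h_i-\mu$ exactly, although in case (ii) it knows neither term. The numbers $e^{-\mu}\sigma_i^k$, $e^{-\mu}\lambda_i^k$ and $e^{-\mu}\sigma_i^{k-1}$ are half-sums or half-differences of exponentials whose arguments are polynomially bounded and at most $1$. They can be evaluated to any inverse polynomial absolute accuracy in a constant number of words, for instance by repeated squaring. The row attaining $\mu$ shows that
\[
e^{-\mu}s_B^k\ge\frac1{4\Delta}\cdot\frac{e^{-1/64}}2\ge\frac1{9\Delta},
\]
so division by this number amplifies errors only polynomially. Hence the block obtains, to any inverse polynomial accuracy, the coefficients of
\[
P_B^k(x_B)/s_B^k=\alpha f_B(x_B)+\sum_{j\in B}\big(\beta_jx_j+\tfrac12\gamma_jx_j^2\big).
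\]
They satisfy $0\le\gamma_j\le1$ and $|\beta_j|\le4$, since $|g_j^k|\le2s_j^k$ and $s_j^{k-1}\le2s_j^k$. In case (i), $\mu\ge0$ is known and $\alpha=e^{-\mu}/(e^{-\mu}s_B^k)\le9\Delta$. In case (ii), $\alpha=0$.

The block minimizes this function by $J$ projected subgradient steps of size $\tau$, starting from $0$. The exact subgradients have Euclidean norm at most $L=\sqrt\Delta\,(9\Delta+5)$. Suppose that each computed iterate lies in the box and is within $\tau\zeta$, in every coordinate, of the exact step from the previous iterate. Then each step changes the squared distance to a minimizer by at most $-2\tau\cdot\mathrm{gap}+\tau^2L^2+4\Delta\tau\zeta$. The average of the iterates therefore has gap at most
\[
\frac{2\Delta}{\tau J}+\frac{\tau L^2}2+2\Delta\zeta .
\]
This is at most $\delta^2$ for suitable polynomially large powers of two $1/\tau$, $1/\zeta$ and $J$. The averages over $J$ and $K$ terms are formed exactly with $\log_2(JK)$ additional bits.

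For the height update, each block returns the residue of the largest adjacent height. Each row decodes its difference from its own height and evaluates \eqref{eq:height} relative to that height.
\end{proof}

\subsection{Averaging with Short Accumulators}
Let
\[
\Lambda=128\Delta/\eps^2,\qquad m=\min\{S,\ 2^{10}\Delta\Lambda/\eps^2\}.
\]
Each variable $j$ selects each epoch $t\le S$ independently with probability $m/S$. It adds up $z_j^t$ over the selected epochs, ignoring any beyond the first $2m$, divides by $m$ and clips the result to $[-1,1]$. We call this estimate $y_j^0$. The selection takes one bit of memory: the timer emits $\log_2(S/m)$ pulses per epoch, the variable draws a fair bit at each pulse, and it selects the epoch if all these bits are $1$.

Call variable $j$ \emph{faulty} if $|y_j^0-\hat z_j|>\eps/8$. The sequence $z^t$ is deterministic, so different variables are faulty independently. If $m=S$, no variable is faulty. Otherwise we apply Bernstein's inequality to the selected sum and to the number of selected epochs. Both are sums of independent terms that differ from their means by at most $1$ and have total variance at most $m$. This gives
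\begin{equation}
\label{eq:fault}
\Pr(j\text{ is faulty})\le2e^{-\eps^2m/192}+e^{-m/3}\le e^{-4\Delta\Lambda}.
\end{equation}

This probability does not tend to zero with $N$, so faults must be expected in a large network. We correct their effect by repeating the following \emph{repair step}, starting from $y=y^0$. Row $i$ computes from its variables, deterministically, a number $\tilde r_i$ with $|\tilde r_i-r_i(y)|\le\delta$. It \emph{fires} if $|\tilde r_i|>3\eps/8$. Each variable in a firing row is replaced by a point of $[-1,1]$ within $\delta$ of
\begin{equation}
\label{eq:repair}
\Pi_{[-1,1]}\Big[y_j-\frac{\eps}{2\Delta}\sum_{i\text{ fires}}\operatorname{sign}(\tilde r_i)A_{ij}\Big].
\end{equation}
All other variables keep their values, and so incur no round-off error.

\begin{lemma}
\label{lem:repair}
Let $\delta\le\eps^2/(128\Delta^2)$, let $y^0\in\X$ be arbitrary, and let $y'\in\X$ satisfy $\|r(y')\|_\infty\le\eps/8$. Let $\mathcal C$ be a connected component, with respect to $\sim$, of the set of rows that ever fire, and let $V$ be the set of variables in these rows. Then the rows of $\mathcal C$ fire at most
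\[
\Lambda\cdot\#\{j\in V: y_j^0\ne y_j'\}
\]
times in total. If no row of $\mathcal C$ fires at some step, then none fires later.
\end{lemma}

\begin{proof}
A firing row that contains a variable of $V$ belongs to $\mathcal C$. Thus $y_V$ is unchanged by a step in which no row of $\mathcal C$ fires, which proves the last claim.

Consider a step in which $F$ rows of $\mathcal C$ fire, and let $v$ be the sum of these rows of $A$ with the signs in \eqref{eq:repair}. Then $v$ is supported on $V$, and
\[
\langle v,y-y'\rangle\ge F\Big(\frac{3\eps}8-\delta-\frac\eps8\Big)\ge\frac{F\eps}8,\qquad \|v\|_2^2\le\frac{F\Delta}4 .
\]
The second bound holds because each variable is in at most $\Delta$ rows and $\sum_jA_{ij}^2\le1/4$. The projection does not increase the distance to $y'$. Round-off affects at most $F\Delta$ variables of $V$ and adds at most $4\delta$ to each $(y_j-y_j')^2$. Hence $\|y_V-y_V'\|_2^2$ decreases by at least
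\[
F\Big(\frac{\eps^2}{8\Delta}-\frac{\eps^2}{16\Delta}-4\delta\Delta\Big)\ge\frac{F\eps^2}{32\Delta}=\frac{4F}\Lambda .
\]
Initially, each variable with $y_j^0\ne y_j'$ contributes at most $4$ to this squared distance, and the others contribute nothing.
\end{proof}

\begin{lemma}
\label{lem:time}
Let $\delta$ satisfy the conditions of Lemmas~\ref{lem:restart} and~\ref{lem:repair}, and let $y^0$ be the sampled average. With probability at least $1-N^{-2}$, the point $y$ obtained after $2S$ repair steps satisfies $\|r(y)\|_\infty\le\eps/2$.
\end{lemma}

\begin{proof}
Let $y_j'=\hat z_j$ if $j$ is faulty, and $y_j'=y_j^0$ otherwise. Then $\|y'-\hat z\|_\infty\le\eps/8$, so $\|r(y')\|_\infty\le\eps/8$ by Lemma~\ref{lem:restart}.

If the conclusion fails, then some row would fire at step $2S+1$ if the repair were continued indefinitely. By Lemma~\ref{lem:repair}, its component $\mathcal C$ fires at every earlier step as well. If the rows of $\mathcal C$ contain $k$ faulty variables, the same lemma gives $\Lambda k>2S$ and $|\mathcal C|\le\Lambda k$.

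A connected set of at most $\Lambda k$ rows is the set visited by some walk of $2\Lambda k$ steps along $\sim$. There are at most $N\Delta^{4\Lambda k}$ such sets. Each contains at most $\Delta\Lambda k$ variables, among which $k$ can be chosen in at most $2^{\Delta\Lambda k}$ ways. By \eqref{eq:fault} and independence, the failure probability is at most
\[
N\sum_{k>2S/\Lambda}\big(\Delta^42^\Delta e^{-4\Delta}\big)^{\Lambda k}
\le N\sum_{k>2S/\Lambda}e^{-2\Lambda k}\le2Ne^{-4S}\le N^{-2},
\]
where we used $\Delta^42^\Delta\le e^{3\Delta}$, $\Delta\ge2$, $S\ge\ln N$ and $N\ge2$.
\end{proof}

\subsection{The Complete Method}
Heights stored modulo $Q$ cannot be compared with the scale of $f$, which is why the restarts ignore the objective. We treat $f$ in a separate epoch with $h=0$, and use the repaired point only near the rows that this epoch may have left violated. Let
\[
\Gamma=\min\{N,\ 4\Delta^{4/\eps}/\eps\},
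\]
and let $K_1\ge128/\eps$ be the smallest power of two with $K_1\Gamma<e^{\eps K_1/128}$. Then $K_1\le512\,\eps^{-1}\ln(128\Gamma/\eps)$, so that
\begin{equation}
\label{eq:K1}
K_1=O\big(\min\{\eps^{-1}\log(N/\eps),\ \eps^{-2}\log\Delta\}\big).
\end{equation}
We take $\delta=\min\{1/(10K_1^2),\,1/(10K_2^2),\,\eps^2/(128\Delta^2)\}$. In Algorithm~\ref{alg:full}, distances are measured in the graph that joins two blocks when they are adjacent to a common row.

\begin{algorithm}[t]
\caption{Distributed ALM with size-independent word length}
\label{alg:full}
\begin{algorithmic}[1]
\State Compute $(\bar x,u)=\mathrm{Epoch}(0,1,K_1)$ and mark the rows with $|u_i|>\eps K_1/128$.
\State Set $\omega_B=\max\{0,\,1-\eps\operatorname{dist}(B)/2\}$, where $\operatorname{dist}(B)\in[0,\infty]$ is the distance to the nearest block adjacent to a marked row.
\State Run \eqref{eq:height} with heights stored modulo $Q$, and form the sampled average $y^0$.
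\State Apply $2S$ repair steps to obtain $y$.
\State \Return $x$ with $x_B=(1-\omega_B)\bar x_B+\omega_By_B$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:blend}
For every $y\in\X$ with $\|r(y)\|_\infty\le\eps/2$, the point $x$ in line 5 of Algorithm~\ref{alg:full} is an $\eps$-solution. This remains true if $\Gamma$ is replaced by $4\Delta^{4/\eps}/\eps$.
\end{lemma}

\begin{proof}
If row $i$ is marked, then all adjacent blocks have $\omega_B=1$, and $r_i(x)=r_i(y)$. Otherwise $|r_i(\bar x)|\le\eps/4+\delta\le\eps/2$ by Theorem~\ref{thm:epoch}(a). Let $\omega$ be the weight of one adjacent block, and write $\omega_j=\omega_B$ for $j\in B$. Then
\[
r_i(x)=(1-\omega)r_i(\bar x)+\omega r_i(y)+\sum_jA_{ij}(\omega_j-\omega)(y_j-\bar x_j).
\]
For $j$ in row $i$ we have $|\omega_j-\omega|\le\eps/2$, so the last sum is at most $\eps/2$ in absolute value. Thus $|r_i(x)|\le\eps$.

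By \eqref{eq:moment}, the number of marked rows is at most $NK_1e^{-\eps K_1/128}<N/\Gamma$. If $\Gamma=N$, there are none and $x=\bar x$. Otherwise $\Gamma=4\Delta^{4/\eps}/\eps$. Each marked row gives a positive weight to at most $\Delta\cdot\Delta^{2(2/\eps-1)}$ blocks, hence to at most $\Delta^{4/\eps}$ variables. In both cases,
$f(x)-f(\bar x)\le\|x-\bar x\|_1\le\eps N/2$.
Finally, $f(\bar x)-f^\star\le33N/K_1\le\eps N/2$ by Theorem~\ref{thm:epoch}(b).
\end{proof}

\begin{theorem}
\label{thm:main}
(Size-independent Word Length) Under Assumptions~\ref{as:f}--\ref{as:hw}, Algorithm~\ref{alg:full} can be executed with words of
\[
O(\log(\Delta/\eps))\ \text{bits}\qquad\text{in}\qquad O(\eps^{-1}\log(N/\eps))\ \text{rounds},
\]
and it returns an $\eps$-solution with probability at least $1-N^{-2}$. The implied constants are absolute. The only registers that can overflow are those of the heights, which wrap around.
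\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:time} and~\ref{lem:blend}. By \eqref{eq:K1}, the numbers $K_1$, $K_2$, $M$, $m$ and $1/\delta$ are bounded by a fixed polynomial in $\Delta/\eps$. Lemma~\ref{lem:restart} shows that Lemma~\ref{lem:word} applies to every epoch, with the stated word length. Line 2 needs distances only up to $2/\eps$. Each accumulator in line 3 holds at most $2m$ terms. Line 4 needs accuracy $\delta$, and line 5 is exact with $\log_2(2/\eps)$ additional bits. The timer announces $K_1$ and $m$, emits the sampling pulses, and signals the end of lines 3 and 4, so no node has to count to $S$. The number of rounds is $O(K_1+1/\eps+K_2S)=O(\eps^{-1}\log(N/\eps))$.
\end{proof}

The timer itself needs $O(\log\log N+\log(\Delta/\eps))$ bits. It can be removed at the price of more rounds. The nodes then become deterministic anonymous finite automata without any global information, as in \cite{hot}.

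\begin{corollary}
\label{cor:auto}
Under Assumptions~\ref{as:f}, \ref{as:A} and~\ref{as:hw}(a), there is a deterministic algorithm that depends only on $\Delta$ and $\eps$ and uses words of $O(\log(\Delta/\eps))$ bits, whose output stops changing after $O(\Delta N/\eps^2)$ rounds and is then an $\eps$-solution.
\end{corollary}

\begin{proof}
Take $\Gamma=4\Delta^{4/\eps}/\eps$ and omit line 3. Run the repair indefinitely from $y^0=0$, and evaluate line 5 after every step. By Lemma~\ref{lem:repair} with $y'=x^\star$, there are at most $\Lambda n$ firings in total, so firing ceases within $\Lambda n$ steps. From then on $\|r(y)\|_\infty\le\eps/2$, and Lemma~\ref{lem:blend} applies.
\end{proof}

On networks with small neighborhoods, one epoch is enough. Let $N(\rho)$ be the largest number of rows and variables held by the nodes within $\rho$ links of a row.

\begin{corollary}
\label{cor:growth}
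Under Assumptions~\ref{as:f}, \ref{as:A} and~\ref{as:hw}(a), let $K\ge4$ be a power of two. With words of $O(\log(\Delta K))$ bits, $\mathrm{Epoch}(0,1,K)$ deterministically achieves
\[
f(\bar x)-f^\star\le\frac{33N}K,\qquad\|r(\bar x)\|_\infty\le\frac{33\ln\big(K\,N(2K+1)\big)}K .
\]
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:word} with $M=1$ and $\delta=1/(10K^2)$. Fix a row $i$, and keep only the rows within $2K$ links of $i$ and their adjacent blocks. The smaller problem satisfies our assumptions and has at most $N(2K+1)$ rows and variables. Only blocks at distance $2K+1$ lose a neighbor, and a change travels two links per iteration, so $u_i^K$ is the same in both problems. Applying \eqref{eq:moment} to the smaller problem gives $|u_i^K|\le\ln(K\,N(2K+1))$. Both claims now follow from Theorem~\ref{thm:epoch}.
\end{proof}

If $N(\rho)$ is bounded by a fixed polynomial, as for the chain of stages in model predictive control, then $O(\eps^{-1}\log(1/\eps))$ rounds suffice regardless of $N$. On an arbitrary network, a single epoch attains the round bound of Theorem~\ref{thm:main} with $O(\log\log N)$ additional bits per word. This simpler method is the natural choice when $N$ is known at design time.

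\section{Lower Bounds}
\label{sec:lower}
We first show that projecting the multipliers onto a size-independent box can prevent componentwise accuracy.

\begin{proposition}
\label{prop:mult}
There are arbitrarily large linear programs satisfying Assumptions~\ref{as:f} and~\ref{as:A} with $\Delta=4$ that have the following property. If $x\in\X$, $\|r(x)\|_\infty\le1/32$, and $\|\nabla f+A^T\lambda+\nu\|_\infty\le1/2$ for some $\nu$ in the normal cone of $\X$ at $x$, then $\|\lambda\|_\infty\ge\sqrt N$.
\end{proposition}

\begin{proof}
Place a scalar block on each vertex of a complete binary tree of depth $d$, and let $f(x)=-\sum_vx_v$. The row of the root $o$ is $x_o/4=0$, and the row of any other vertex $v$ is $(x_v-\frac34x_{\mathrm{parent}(v)})/4=0$. The point $0$ is feasible, and $N<2^{d+2}$. The residual bound gives $|x_v|\le1/2$ by induction from the root, so $\nu=0$. The stationarity bound then gives $\lambda_v\ge2+\frac34\sum_{c\text{ child of }v}\lambda_c$. Hence $\lambda_o\ge2(3/2)^d\ge\sqrt N$.
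\end{proof}

In a projected ALM with penalty $\rho$ and exact primal updates, the vector $\lambda_k+\rho r(x_k)$ satisfies the stationarity condition exactly. If the multipliers are confined to $[-C,C]^p$ and $C+\rho<\sqrt N$, then every iterate $x_k$ on these problems violates some constraint by more than $1/32$.

The order of the word length in Theorem~\ref{thm:main} cannot be improved for fixed $\Delta$. Indeed, for the single constraint $x/2=b$ with $|b|\le1/2$, the output must be able to take at least $1/(2\eps)$ values. The number of rounds cannot be improved either. To prove this we subdivide a graph of large girth, a device that has been used for integer packing and covering problems \cite{changli}. We need the theorem of Erd\H{o}s and Sachs \cite{es}, which implies that for every $g\ge3$ there is a $3$-regular graph with at most $2^{g+1}$ vertices and no cycle shorter than $g$.

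\begin{theorem}
\label{thm:lower}
(Number of Rounds) Let $\eps\le1/32$ be a power of two and $N\ge\eps^{-2}$. Consider an algorithm that outputs a point of $\X$ after $T$ rounds. It may use unlimited memory and messages, identifiers, shared randomness and the value of $N$. Suppose that it returns an $\eps$-solution with probability at least $1-\eps$ on every problem with $f=0$ and $n+p\le N$ that satisfies Assumptions~\ref{as:f} and~\ref{as:A} with $\Delta=4$. Then
\[
T\ge\frac{\lfloor\log_2(\eps N)\rfloor}{64\eps}-1=\Omega\big(\eps^{-1}\log(N/\eps)\big).
\]
\end{theorem}

\begin{proof}
Let $g=\lfloor\log_2(\eps N)\rfloor\ge5$ and $\ell=1/(32\eps)$. Suppose that the bound fails, that is, $2T+2<g\ell$. We may assume $T\ge1$. Take a $3$-regular graph with $v\le2^{g+1}$ vertices and girth at least $g$, and replace each edge by a path of $\ell$ edges. Orient the edges of the resulting graph $H$ arbitrarily.

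Each edge of $H$ carries a flow in $[-1,1]$, which forms a scalar block. Each vertex has a row, scaled by $1/6$, requiring net outflow $1$ at an original vertex and $0$ at a new vertex. There are $3v\ell/2$ variables and at most as many rows, so $n+p\le N$. This system is infeasible, since the net outflows sum to zero and therefore
\begin{equation}
\label{eq:infeas}
\sum_i|r_i(x)|\ge v/6\qquad\text{for every }x.
\end{equation}

Fix a vertex $i$. Keep only the rows of the vertices within distance $T$ of $i$ in $H$, together with all their incident edges. These edges form a tree because $2T+2<g\ell$. The restricted system is feasible. To see this, send $1/3$ along each edge away from $i$ if $i$ is original, and $0$ otherwise. A new vertex passes on what it receives, and an original vertex that receives $a\in[0,1]$ sends $(1+a)/2$ along each of its other two edges.

Give the nodes the same identifiers and link labels in both systems. All nodes within $2T$ links of row $i$ have the same data and neighbors in both. The outputs of the variables in row $i$ depend only on the nodes within $T+1\le2T$ links of that row, so they have the same joint distribution in both systems. Running the algorithm on the full system thus gives $\mathbb E|r_i(x)|\le\eps+\eps\cdot1=2\eps$ for every $i$. Summing over the rows, $\mathbb E\sum_i|r_i(x)|\le3v\ell\eps=3v/32$, which contradicts \eqref{eq:infeas}. The asymptotic form follows from $(\eps N)^3\ge N/\eps$.
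\end{proof}

\section{Network Utility Maximization}
\label{sec:num}
We return to the problem whose distributed fixed-point solution was left open in \cite{zz}. Each router is either a source or a sink. With $\mathcal S$ the set of sources and $\mathcal N_i$ the set of neighbors of router $i$, the problem is
\[
\max\sum_{i\in\mathcal S}\log s_i\quad\text{s.t.}\quad\sum_{j\in\mathcal N_i}(t_{ij}-t_{ji})=s_i\ \ (i\in\mathcal S),\qquad s_{\min}\le s_i\le s_{\max},\qquad0\le t_{ij}\le c_{ij}.
\]
Suppose that it is feasible, that $s_{\min}>0$, that all degrees are at most $d$, and that $s_{\max}$ and all capacities are at most $c$.

Discard the links between two sinks and substitute any variable whose interval is a single point. Make every remaining variable a block and map its interval affinely onto $[-1,1]$. Divide each row by $(2d+1)c$ and multiply the objective by $-s_{\min}/c$. Assumptions~\ref{as:f} and~\ref{as:A} then hold with $\Delta=O(d)$ and $N\le(2d+2)|\mathcal S|$. Each router simulates its own row, its source rate and its outgoing flows, so all messages travel along links.

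For a target accuracy $\gamma$, choose $\eps\le\gamma\min\{1,s_{\min}\}/((2d+2)c)$. With probability at least $1-N^{-2}$, Algorithm~\ref{alg:full} returns rates that respect all bounds and capacities, conserve flow within $\gamma$ at every source, and have average utility at most $\gamma$ below the optimum. The word length depends only on $d$, $c$, $s_{\min}$ and $\gamma$. For fixed values of these parameters, the number of rounds is $O(\log|\mathcal S|)$. The conservation guarantee is per router, and the errors of different routers can add up along a route.

\section{Conclusion}
\label{sec:concl}
For feasible, normalized sparse convex programs with block-separable Lipschitz objectives, we showed that the word length needed for an $\eps$-solution is determined by the accuracy and the degree alone. The multipliers need no a priori bound, because their exponents can be allowed to overflow. With private random bits and a common timer, such short words cost only a constant factor in the worst-case number of rounds, compared with nodes of unlimited precision and memory. We have not optimized the constants or tested the method on hardware. It remains open whether the optimal number of rounds can be attained at this word length without randomness, or without the timer.

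\end{document}
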